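# Convergence and False Convergence of MM Algorithms for Variance Components Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minorization-maximization (MM) algorithm of Zhou, Hu, Zhou and Lange is a simple way to fit variance components models. Its convergence theorem covers scalar components and assumes discrete fixed points and one of two coercivity conditions. We remove these assumptions: along any positive MM sequence, either the likelihood tends to infinity or the iterates converge to a Karush-Kuhn-Tucker (KKT) point, with likelihood gap $o(1/t)$. For matrix-valued components we show that the KKT conclusion is false, and typically so when an estimated covariance matrix is singular but nonzero. A shifted surrogate restores the theorem at essentially the same cost per iteration. Under a rank condition on the design, convergence is linear for almost all data, boundary estimates included. We also prove that MM has a strictly smaller local convergence factor than EM when there are more than two components, all of full rank.

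## 1 Introduction

Variance components models describe correlated data through a few sources of variation. In genetics and longitudinal studies, the estimates often lie on the boundary of the parameter space, where a variance is zero or a correlation is $\pm1$. A useful convergence theory must cover such points.

Let $y\sim N(X\beta,\Omega)$, where $X$ is an $n\times p$ matrix of full column rank and

$$\Omega=\Omega(\Gamma)=\sum_{i=1}^m\sum_l Z_{il}\Gamma_iZ_{il}^T .$$

The unknown $\Gamma_i$ are $d_i\times d_i$ positive semidefinite matrices. The known matrices $Z_{il}$ satisfy $\sum_lZ_{il}^TZ_{il}\succ0$. The log-likelihood is

$$L(\beta,\Gamma)=-\tfrac12\ln\det\Omega-\tfrac12(y-X\beta)^T\Omega^{-1}(y-X\beta).$$

When all $d_i=1$ we obtain the *univariate model* $\Omega=\sum_i\sigma_i^2V_i$, with arbitrary nonzero $V_i\succeq0$. Other special cases are the *multivariate model* $\Omega=\sum_i\Gamma_i\otimes V_i$ and the linear mixed model with unstructured random effects. Restricted maximum likelihood corresponds to $p=0$ after projection.

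Zhou et al. (2019) derive closed-form MM updates for all three models. Their Theorem 1 treats the univariate model, with the fixed effects omitted. It assumes either that all $V_i\succ0$, or that $V_1\succ0$ and $y$ lies outside the span of the other $V_i$. If in addition the fixed points are discrete, the iterates converge to a KKT point. No rate is given. The later general theorem of Lange et al. (2021, Proposition 2.12) dispenses with discreteness, but it requires surrogates with uniformly Lipschitz gradients. That requirement fails when a variance tends to zero. For matrix components, Yang et al. (2024) observe that an EM algorithm started at a singular matrix cannot change its range. Their observation does not concern positive definite starts.

We prove four results.

* Theorem 1 establishes convergence to a KKT point, with a rate. It covers the original univariate algorithm with no condition on the design or the fixed points. For matrix components it covers a shifted algorithm.
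* Theorem 2 shows that the rate is linear for almost every $y$, under a rank condition.
* Theorem 3 shows that the original matrix algorithm needs such a modification. In the bivariate one-way layout, it misses a rank-one maximum likelihood estimate from almost every start.
* Theorem 4 replaces the comparison of average curvatures in Theorem 2 of Zhou et al. by a comparison of the actual convergence factors of MM and EM.

## 2 Preliminaries

### Score and KKT conditions

Matrix norms are Frobenius norms, and $c,C$ denote positive constants that may change from line to line. The parameter space is $\mathcal P=\{\Gamma:\text{all }\Gamma_i\succeq0,\ \Omega(\Gamma)\succ0\}$. Given $\Gamma$, the generalized least squares estimate $\beta$ and the scaled residual $u$ are characterized by

$$y=X\beta+\Omega u,\qquad X^Tu=0. \tag{1}$$

We always update $\beta$ in this way. Thus we minimize $f(\Gamma)=-2L=\ln\det\Omega+q$, where $q=u^T\Omega u$. This function is analytic wherever $\Omega\succ0$. Its gradient with respect to $\Gamma_i$ is $G_i=M_i-N_i$, where

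$$M_i=\sum_lZ_{il}^T\Omega^{-1}Z_{il}\succ0,\qquad N_i=\sum_lZ_{il}^Tuu^TZ_{il}\succeq0 .$$

Put

$$a_i=\operatorname{tr}(N_i\Gamma_i),\qquad b_i=\operatorname{tr}(M_i\Gamma_i),\qquad \gamma(\Gamma)=\sum_i\operatorname{tr}(G_i\Gamma_iG_i).$$

Then $\sum_ia_i=q$ and $\sum_ib_i=n$. The KKT conditions are $G_i\succeq0$ and $G_i\Gamma_i=0$ for all $i$. Equivalently, $N_i\preceq M_i$ and $a_i=b_i$ for all $i$.

### Analytic and semialgebraic tools

The inequality of Łojasiewicz (1963) states that if $F$ is real analytic near $x_0$, then $|F(x)-F(x_0)|^\vartheta\le C\|\nabla F(x)\|$ near $x_0$ for some $\vartheta\in(1/2,1)$.

We also use three facts about semialgebraic sets (Bochnak et al., 1998). A semialgebraic map does not increase dimension. If its fibers have dimension at most $s$, then the dimension of its domain exceeds that of its image by at most $s$. A semialgebraic subset of $\mathbb R^n$ of dimension below $n$ is Lebesgue null.

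## 3 A shifted MM algorithm

Fix $\delta\in[0,1)$ and let $d_+=\sum_id_i$. At each iteration choose $\epsilon$ such that

$$\epsilon\ge\delta/d_+,\qquad \epsilon\,\Omega(M_1^{-1},\dots,M_m^{-1})\preceq\delta\,\Omega(\Gamma). \tag{2}$$

The value $\epsilon=\delta/d_+$ always qualifies, because $\operatorname{tr}[\Omega(\Gamma)^{-1}\Omega(M_1^{-1},\dots,M_m^{-1})]=d_+$. Factor $M_i=K_iK_i^T$ and set

$$S_i=(1-\delta)\Gamma_i+\epsilon M_i^{-1},\qquad
\Gamma_i^+=\delta\Gamma_i+K_i^{-T}\big[(K_i^TS_iN_iS_iK_i)^{1/2}-\epsilon I\big]_+K_i^{-1}. \tag{3}$$

Here $[\cdot]_+$ replaces negative eigenvalues by zero.

When $\delta=0$, formula (3) is the update of Zhou et al. It then solves

$$\Gamma_i^+M_i\Gamma_i^+=\Gamma_iN_i\Gamma_i, \tag{4}$$

and in the univariate model it multiplies $\sigma_i^2$ by $\sqrt{N_i/M_i}$. For every $\delta$, it requires one spectral decomposition per component.

The shift has a scalar precedent in sparse Bayesian learning. The CLMM method, as described by Ollila et al. (2026), moves part of the noise variance into the signal variances before majorizing. We borrow from all of $\Omega$ in the directions $M_i^{-1}$, which keeps the constrained matrix problem solvable in closed form.

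Formula (3) does not depend on the choice of $K_i$. It therefore commutes with the changes of basis $\Gamma_i\mapsto C_i\Gamma_iC_i^T$, $Z_{il}\mapsto Z_{il}C_i^{-1}$, and we may assume $M_i=I$ at any one point.

**Lemma 1.** *Let $\Gamma\in\mathcal P$ and suppose all $S_i\succ0$. For positive definite $T_i\succeq\epsilon M_i^{-1}$, put $\Delta_i=T_i-S_i$. Then $\Gamma+\Delta\in\mathcal P$ and $f(\Gamma+\Delta)\le f(\Gamma)+\sum_ih_i(T_i)$, where*

$$h_i(T_i)=\operatorname{tr}(M_i\Delta_i)+\operatorname{tr}[N_i(S_iT_i^{-1}S_i-S_i)]
=\operatorname{tr}(G_i\Delta_i)+\operatorname{tr}(N_i\Delta_iT_i^{-1}\Delta_i).$$

*For $\delta>0$, the update (3) minimizes this bound.*

*Proof.* Feasibility follows from $\Gamma_i+\Delta_i\succeq\delta\Gamma_i$ if $\delta>0$, and from $\Gamma_i+\Delta_i=T_i$ if $\delta=0$. By (2), $\Omega_0=\Omega-\Omega(S)\succeq0$. The new covariance is $\Omega'=\Omega_0+\Omega(T)$, and the current residual is $r=\Omega_0u+\Omega(S)u$. Completing the square in each summand gives, for every $v$,

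$$2v^Tr-v^T\Omega'v\le u^T\Omega_0u+\sum_i\operatorname{tr}(N_iS_iT_i^{-1}S_i).$$

The maximum of the left side is $r^T\Omega'^{-1}r$, and $u^T\Omega_0u=q-\sum_i\operatorname{tr}(N_iS_i)$. Concavity gives $\ln\det\Omega'\le\ln\det\Omega+\sum_i\operatorname{tr}(M_i\Delta_i)$. Adding these inequalities and updating $\beta$ proves the bound.

Now take $M_i=I$ and drop the subscript. We must minimize the convex function $\operatorname{tr}T+\operatorname{tr}(SNST^{-1})$ over $T\succeq\epsilon I$. At $T=\epsilon I+[(SNS)^{1/2}-\epsilon I]_+$, its gradient satisfies

$$\Lambda=I-T^{-1}SNST^{-1},\qquad 0\preceq\Lambda\preceq I,\qquad \Lambda(T-\epsilon I)=0. \tag{5}$$

Hence this $T$ is optimal, and it yields (3). ∎

**Lemma 2.** *Let $\Gamma,\Gamma^+\in\mathcal P$, $\Delta=\Gamma^+-\Gamma$ and $D=f(\Gamma)-f(\Gamma^+)$. Then*

$$\sum_i\|M_i^{1/2}\Delta_iM_i^{1/2}\|^2\le nD,\qquad (1-\delta)\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le D. \tag{6}$$

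*If $\delta>0$, then also*

$$N_i\preceq\big(1+\sqrt{D/\epsilon}\big)^2M_i,\qquad \operatorname{tr}(M_i^{-1}G_i\Gamma_iG_i)\le C(D+D^2), \tag{7}$$

*where $C$ depends only on $n$, $d_+$ and $\delta$.*

*Proof.* We may assume $\delta>0$, since (6) passes to the limit $\delta\downarrow0$. Lemma 1 gives $D\ge\sum_iD_i$, where $D_i=-\min h_i\ge0$. Take $M_i=I$, drop the subscript from the matrices, and put $W=I-\Lambda$. By (5),

$$N=S^{-1}TWTS^{-1},\qquad \Lambda\Delta=-(1-\delta)\Lambda\Gamma.$$

Substitution in $h_i$ yields

$$D_i=\operatorname{tr}(W\Delta S^{-1}\Delta)+(1-\delta)\operatorname{tr}(\Lambda\Gamma). \tag{8}$$

Since $\Omega(S)\preceq\Omega$, we have $\operatorname{tr}S\le n$. Thus $(1-\delta)\Gamma\preceq S\preceq nI$, and

$$\|\Delta\|^2=\operatorname{tr}(W\Delta^2)+(1-\delta)^2\operatorname{tr}(\Lambda\Gamma^2)\le nD_i.$$

For $s>-1$, the matrix $T_s=S+s(1-\delta)\Gamma$ is feasible and dominates $(1+s)(1-\delta)\Gamma$. Therefore

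$$-D_i\le h_i(T_s)\le(1-\delta)\Big[s(b_i-a_i)+\frac{s^2a_i}{1+s}\Big].$$

The infimum of the bracket is $-(\sqrt{a_i}-\sqrt{b_i})^2$. This proves (6).

Next put $J=W^{1/2}\Delta S^{-1}$. Equation (8) and $S\succeq\epsilon I$ give $\|J\|^2\le D/\epsilon$. The identity $N=(W^{1/2}+J)^T(W^{1/2}+J)$ proves the first part of (7). It also gives $\|G-\Lambda\|=\|W-N\|\le2\|J\|+\|J\|^2$. Finally,

$$\|G\Gamma^{1/2}\|\le\sqrt{\operatorname{tr}(\Lambda\Gamma)}+\sqrt n\,\|G-\Lambda\|,$$

and $\operatorname{tr}(\Lambda\Gamma)\le D/(1-\delta)$ by (8). ∎

Among the first $t$ iterations, one has $D\le[f(\Gamma^{(0)})-\inf f]/t$. For $\delta>0$, inequalities (6) and (7) then bound its violation of the KKT conditions, without any condition number.

## 4 Global convergence

Write $D_t=f(\Gamma^{(t)})-f(\Gamma^{(t+1)})$. We first confine the iterates to a compact set and then show that their path has finite length.

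**Lemma 3.** *A sequence in $\mathcal P$ generated by (3) stays in a compact subset of $\mathcal P$ in each of the following cases.*

*(a) The model is univariate, and $L$ is bounded along the sequence.*

*(b) The model is multivariate with an $n_0\times d$ response matrix $Y$, some $V_i$ is positive definite, and $Q^TY$ has rank $d$. Here the columns of $Q$ are an orthonormal basis for the orthogonal complement of the predictors and of the ranges of the singular $V_i$.*

*(c) The first component contributes $\sigma^2I$ to $\Omega$, and $y$ lies outside the span of the columns of $X$ and of the $Z_{il}$ with $i\ge2$.*

*Proof.* It suffices to show that $\Omega^{(t)}\succeq cI$. Then $\ln\det\Omega^{(t)}\le f(\Gamma^{(0)})$ bounds $\Omega^{(t)}$, and hence $\Gamma^{(t)}$.

(a) Here $D_t\to0$. For a set $\mathcal J$ of indices, write $a_{\mathcal J}$, $b_{\mathcal J}$ and $\Omega_{\mathcal J}$ for the sums of $a_i$, $b_i$ and $\sigma_i^2V_i$ over $\mathcal J$. By (6) and the triangle inequality,

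$$\sqrt{a_{\mathcal J}}-\sqrt{b_{\mathcal J}}\to0. \tag{9}$$

In particular, $q\to n$.

Suppose $\lambda_{\min}(\Omega^{(t)})\to0$ along a subsequence. Refine it so that $\sigma_i^2\to0$ for $i\in\mathcal J$ and the other variances stay away from zero. Then $\Omega_{\mathcal J}\to0$, and the ranges of the $V_i$ with $i\notin\mathcal J$ span a proper subspace $\mathcal K$. Consequently

$$b_{\mathcal J}=n-\operatorname{tr}[\Omega^{-1}(\Omega-\Omega_{\mathcal J})]\ge n-\dim\mathcal K\ge1.$$

Let $\mathcal W=\mathcal K+\operatorname{range}X$. For $w\perp\mathcal W$, we have $(w^Ty)^2=(w^T\Omega u)^2\le q\,w^T\Omega_{\mathcal J}w\to0$. Thus $y\in\mathcal W$, and (1) gives $\Omega_{\mathcal J}u\in\mathcal W$.

The orthogonal projection $v$ of $u$ on $\mathcal W$ is bounded, because $X^Tu=0$ and $u^TV_iu\le q/\sigma_i^2$ for $i\notin\mathcal J$. Now

$$a_{\mathcal J}=u^T\Omega_{\mathcal J}u=v^T\Omega_{\mathcal J}u\le(v^T\Omega_{\mathcal J}v)^{1/2}a_{\mathcal J}^{1/2}.$$

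Hence $a_{\mathcal J}\to0$, contradicting (9).

(b) Let $\Sigma$ be the sum of the $\Gamma_i$ with $V_i\succ0$. Then $\Omega\succeq c\,\Sigma\otimes I$ and $(I\otimes Q)^T\Omega(I\otimes Q)\preceq C\,\Sigma\otimes I$. In $q=\max_v[2v^T(y-X\beta)-v^T\Omega v]$, restrict $v$ to the range of $I\otimes Q$. This gives

$$f\ge n_0\ln\det\Sigma+c\operatorname{tr}\Sigma^{-1}-C.$$

So the eigenvalues of $\Sigma$ stay away from zero on every sublevel set.

(c) Repeat the argument for (b) with $d=1$, $\Sigma=\sigma^2$, and $Q$ spanning the orthogonal complement of the stated columns. ∎

The summation argument below follows Absil et al. (2005). Salek and Hayashi (2026) use square-root coordinates in a similar way for an iteration on probability vectors. Lemma 2 supplies the estimates that the argument needs at the boundary.

**Theorem 1.** *Suppose that either (i) $0<\delta<1$, or (ii) $\delta=0$, the model is univariate, and the iterates are positive. If the iterates stay in a compact subset of $\mathcal P$, as in any case of Lemma 3, then $\sum_t\|\Gamma^{(t+1)}-\Gamma^{(t)}\|<\infty$ and $(\beta^{(t)},\Gamma^{(t)})$ converges to a KKT point. For some $\alpha>0$,*

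$$L^{(\infty)}-L^{(t)}=O(t^{-1-2\alpha}),\qquad \|\beta^{(t)}-\beta^{(\infty)}\|+\|\Gamma^{(t)}-\Gamma^{(\infty)}\|=O(t^{-\alpha}).$$

*In particular, in the univariate model these conclusions hold for every design and every $y$, unless $L^{(t)}\to\infty$.*

*Proof.* Let $f_\infty=\lim_tf(\Gamma^{(t)})$ and $e_t=f(\Gamma^{(t)})-f_\infty$. Compactness and Lemma 2 give

$$\|\Gamma^{(t+1)}-\Gamma^{(t)}\|^2\le CD_t,\qquad \gamma(\Gamma^{(t)})\le CD_t. \tag{10}$$

In case (ii), the second bound follows from (6) and the identity $\gamma=\sum_i(\sqrt{M_i}+\sqrt{N_i})^2(\sqrt{a_i}-\sqrt{b_i})^2$.

The function $F(U)=f(U_1U_1^T,\dots,U_mU_m^T)$ is analytic, and $\|\nabla F\|^2=4\gamma$. The limit points of $U^{(t)}=(\Gamma^{(t)})^{1/2}$ form a compact set on which $F=f_\infty$. Cover this set by finitely many Łojasiewicz neighborhoods and take the largest exponent $\vartheta$. For large $t$,

$$e_t^{2\vartheta}\le CD_t=C(e_t-e_{t+1}). \tag{11}$$

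If some $e_t=0$, the sequence is eventually constant. Otherwise (11) and concavity give

$$\sqrt{D_t}\le Ce_t^{-\vartheta}D_t\le C(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}).$$

Therefore

$$\sum_{s\ge t}\|\Gamma^{(s+1)}-\Gamma^{(s)}\|\le Ce_t^{1-\vartheta}. \tag{12}$$

Convexity and (11) also give $e_{t+1}^{1-2\vartheta}-e_t^{1-2\vartheta}\ge(2\vartheta-1)e_t^{-2\vartheta}D_t\ge c$. Since $\beta$ is a smooth function of $\Gamma$, the rates follow with $\alpha=(1-\vartheta)/(2\vartheta-1)$.

At the limit, (6) gives $a_i=b_i$. In case (i), inequality (7) gives $N_i\preceq M_i$. In case (ii) we argue as Zhou et al. do. If $N_i>M_i$ at the limit, then $a_i=b_i$ forces $\sigma_i^{2(t)}\to0$. But this positive sequence is eventually increasing, a contradiction. ∎

Positivity in (ii) is also used in the original proof, since a variance that becomes exactly zero never recovers. It is automatic from a positive start when all $V_i\succ0$ and $y\notin\operatorname{range}X$. Case (i) allows every start in $\mathcal P$.

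### Linear convergence for almost all data

Let $\nu=\sum_id_i(d_i+1)/2$ and $g=\sum_i\lfloor d_i^2/4\rfloor$. Let $\mathcal B$ be the algebraic set of $u\in\operatorname{null}X^T$ such that $\Omega(\Delta)u\in\operatorname{range}X$ for some nonzero tuple $\Delta$ of symmetric matrices.

**Assumption 1.** $\dim\mathcal B<n-p-g$.

In the univariate model, this says that $V_1u,\dots,V_mu$ are linearly independent modulo $\operatorname{range}X$ for at least one $u\in\operatorname{null}X^T$. In general, it holds if for every $\Delta\ne0$ the quadratic form $\Omega(\Delta)$ has rank at least $\nu+g$ on $\operatorname{null}X^T$. Indeed, $\mathcal B$ is then the union of a $(\nu-1)$-parameter family of subspaces of codimension at least $\nu+g$.

Call a KKT point *regular* if the map $\Theta(\Gamma)=(\Gamma_iG_i+G_i\Gamma_i)_{i\le m}$ has an invertible differential there. This map and the study of generic nondegeneracy are familiar from semidefinite programming (Alizadeh et al., 1997, 1998). At a KKT point, $\Gamma_i$ and $G_i$ have a common eigenbasis, with eigenvalues $\lambda_j$ and $\mu_j$. In that basis,

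$$(d\Theta_i)_{jk}=(\lambda_j+\lambda_k)(dG_i)_{jk}+(\mu_j+\mu_k)(d\Gamma_i)_{jk}. \tag{13}$$

Taking $j=k$ shows that regularity implies *strict complementarity*, namely $\Gamma_i+G_i\succ0$.

**Lemma 4.** *Under Assumption 1, for almost every $y$ all KKT points are regular.*

*Proof.* Consider the semialgebraic set of triples $(\Gamma,u,\beta)$ with $X^Tu=0$ for which $\Gamma\in\mathcal P$ and $G=M(\Gamma)-N(u)$ satisfy the KKT conditions. Each triple determines $y$ by (1), and every KKT point arises in this way. We may therefore discard semialgebraic sets of triples of dimension below $n$.

First discard the triples with $u\in\mathcal B$. Assumption 1 makes $\Omega(\cdot)$ injective, so $\ln\det\Omega(\Gamma)-u^T\Omega(\Gamma)u$ is strictly concave in $\Gamma$. A KKT point is stationary for this function among the tuples with the same ranges. Hence $u$ and these ranges determine $\Gamma$. The ranges vary in products of Grassmannians of dimension at most $g$. These triples thus have dimension at most $g+\dim\mathcal B+p<n$.

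Off $\mathcal B$, the map $u\mapsto N(u)$ is a submersion on $\operatorname{null}X^T$. This is because the derivative of $\sum_i\operatorname{tr}(N_i\Delta_i)$ in the direction $v$ is $2v^T\Omega(\Delta)u$.

Next discard the remaining triples that violate strict complementarity. The matrices $\Gamma_i$ and $G_i$ are the positive and negative parts of $\Gamma_i-G_i$, and one of these differences is singular. So the pairs $(\Gamma,G)$ form a set of dimension at most $\nu-1$. For each pair, the equation $N(u)=M(\Gamma)-G$ confines $u$ to a set of dimension at most $n-p-\nu$. Including $\beta$, the total dimension is at most $n-1$.

At the triples that remain, regard $\Theta$ as a function of $(\Gamma,y)$. For fixed $\Gamma$, the linear map $y\mapsto u$ is onto $\operatorname{null}X^T$. Thus $d\Gamma$ and $dG$ can be prescribed independently, and (13) shows that $\Theta$ is a submersion. Near these points, its zero set is an $n$-dimensional manifold. By Sard's theorem, almost every $y$ is a regular value of the projection of this manifold onto $y$. For such $y$, the partial differential of $\Theta$ in $\Gamma$ is invertible. ∎

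**Lemma 5.** *For $\Gamma\in\mathcal P$ near a regular KKT point $\Gamma^*$,*

$$\|\Gamma-\Gamma^*\|\le C\sum_i\|G_i\Gamma_i\|,\qquad |f(\Gamma)-f(\Gamma^*)|\le C\gamma(\Gamma). \tag{14}$$

*If $\Gamma^*$ is a local maximum of the likelihood, then also $f(\Gamma)-f(\Gamma^*)\ge c\|\Gamma-\Gamma^*\|^2$.*

*Proof.* The inverse function theorem, applied to $\Theta$, gives the first bound. Hence $\|\Gamma-\Gamma^*\|^2\le C\gamma$. Since $0\preceq G_i^*\preceq C(G_i^*)^2$,

$$0\le\operatorname{tr}(G_i^*\Gamma_i)\le C\|G_i^*\Gamma_i^{1/2}\|^2\le C(\gamma+\|\Gamma-\Gamma^*\|^2).$$

Taylor's formula now gives the second bound.

The last claim follows by a standard proximal argument. Let $\Gamma'$ minimize $f(\cdot)+\|\cdot-\Gamma\|^2$ over a small compact neighborhood of $\Gamma^*$ in $\mathcal P$. Then $\|\Gamma'-\Gamma\|^2\le f(\Gamma)-f(\Gamma^*)$. For $\Gamma$ close to $\Gamma^*$, the point $\Gamma'$ is therefore a local minimizer over $\mathcal P$, and $[G_i'+2(\Gamma_i'-\Gamma_i)]\Gamma_i'=0$. By (14), $\|\Gamma'-\Gamma^*\|\le C\|\Gamma'-\Gamma\|$. The triangle inequality finishes the proof. ∎

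**Theorem 2.** *Under Assumption 1, for almost every $y$, every sequence covered by Theorem 1 satisfies $\|\Gamma^{(t)}-\Gamma^{(\infty)}\|\le C\rho^t$ for some $\rho<1$.*

*Proof.* The limit is regular by Lemma 4. By (10) and (14), inequality (11) holds with $\vartheta=1/2$. Thus $e_t$ decays geometrically, and (12) applies. ∎

## 5 False convergence with matrix components

Theorem 1 omits the case of matrix components with $\delta=0$, for which Zhou et al. state no convergence theorem. In that case, one step rotates the leading eigenspace of $\Gamma_i$ by at most a multiple of the small eigenvalues. These decay geometrically, so the rotation can stall before it reaches the optimum.

**Theorem 3.** *Let $\delta=0$, and let $\Gamma^*$ be a regular local maximum of the likelihood. Put $r_i=\operatorname{rank}\Gamma_i^*$ and suppose $k=\sum_ir_i(d_i-r_i)>0$. For small $\eta$, let $\mathcal P_\eta=\{\Gamma\in\mathcal P:\|\Gamma-\Gamma^*\|<\eta\}$.*

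*(a) The iterates converge from every start in $\mathcal P_\eta$. Outside a set of starts of relative volume $O(\eta^{k/2})$, the limit is not a KKT point and has smaller likelihood than $\Gamma^*$.*

*(b) If $r_i\ge d_i-1$ and $N_i(\Gamma^*)\succ0$ for all $i$, the exceptional set has measure zero.*

*(c) If in addition $\mathcal O=\{\Gamma:\Gamma_i\succ0,\ N_i\succ0\text{ for all }i\}$ is connected, the set of all starts from which the iterates converge to $\Gamma^*$ has measure zero.*

Under Assumption 1, the regularity hypothesis holds for almost every $y$.

*Proof.* (a) The update is continuous, decreases $f$, and fixes $\Gamma^*$. Initially $f-f(\Gamma^*)\le C\eta$. By induction, the quadratic growth in Lemma 5 keeps every iterate within $C\sqrt\eta$ of $\Gamma^*$.

Consider a component with $r_i<d_i$ and drop its subscript. Choose a basis in which $M^*=I$ and $\Gamma^*=\operatorname{diag}(P^*,0)$ with $P^*\succ0$. Strict complementarity gives $N^*=\operatorname{diag}(I,N_{22}^*)$ with $0\preceq N_{22}^*\prec I$. Write

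$$\Gamma=\begin{pmatrix}P&PA^T\\AP&APA^T+E\end{pmatrix},\qquad w=(-A,\ I).$$

Then $w\Gamma=(0,E)$. The blocks of $\xi=w\Gamma^+$ are

$$\xi_1=(A^+-A)P^+,\qquad \xi_2=\xi_1(A^+)^T+E^+.$$

Multiplying (4) by $w$ on the left, and then by $w^T$ on the right, gives

$$\xi M\Gamma^+=(0,E)N\Gamma,\qquad \xi M\xi^T=EN_{22}E. \tag{15}$$

For small $\eta$, the second equation implies $\|\xi\|\le\rho_0\|E\|$ with a fixed $\rho_0<1$. In the first equation, both $M\Gamma^+$ and $N\Gamma$ equal $\operatorname{diag}(P^*,0)+O(\sqrt\eta)$. Hence $\xi_1P^*=O(\sqrt\eta\,\|E\|)$. It follows that, for a fixed $\rho<1$,

$$\|E^+\|\le\rho\|E\|,\qquad \|A^+-A\|\le C\sqrt\eta\,\|E\|. \tag{16}$$

From now on, $P,E,A$ collect the blocks of all components, with $P_i=\Gamma_i$ when $r_i=d_i$. Since $\|E^{(0)}\|\le C\eta$, summation gives

$$E^{(t)}\to0,\qquad A^{(t)}\to A^{(\infty)},\qquad \|A^{(\infty)}-A^{(0)}\|\le C\eta^{3/2}.$$

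By (6), every limit point is a fixed point, so it satisfies $\Gamma_iG_i\Gamma_i=0$. Its block $P$ is therefore stationary for $\phi_{A^{(\infty)}}$, where $\phi_A(P)$ denotes $f$ at $(P,0,A)$. Quadratic growth gives $d^2\phi_0(P^*)\succ0$. Thus $\phi_A$ is strictly convex on a fixed ball about $P^*$ for all small $A$. The limit point is unique, and the iterates converge.

If the limit differs from $\Gamma^*$, Lemma 5 shows that it is not a KKT point and has smaller likelihood. If it equals $\Gamma^*$, the $k$ entries of the initial blocks $A_iP_i$ are $O(\eta^{3/2})$. Such starts have volume $O(\eta^{\nu+k/2})$, while $\mathcal P_\eta$ has volume at least $c\eta^\nu$.

(b) For a singular component, the smallest eigenvalue of $K^T\Gamma N\Gamma K$ is simple near $\Gamma^*$. It equals $(\det\Gamma)^2$ times a positive analytic function. The update therefore extends analytically to a full neighborhood of $\Gamma^*$. Each $E_i$ is a scalar, and (15) and (16) give

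$$E_i^+=\rho_iE_i,\qquad A_i^+=A_i+c_iE_i,$$

where $\rho_i$ and $c_i$ are analytic functions and $\rho_i(\Gamma^*)=(N_{i,22}^*)^{1/2}\in(0,1)$.

On the face $E=0$, $A=0$, the update is the unshifted MM algorithm for $\phi_0$. Its differential at $P^*$ is $J=I-H_0^{-1}d^2\phi_0$, where $H_0$ is the Hessian of the surrogate. The linearization of $\ln\det$ in Lemma 1 shows that $H_0-d^2\phi_0$ dominates the form $\Delta\mapsto\operatorname{tr}[(\Omega^{-1}\Omega(\Delta))^2]$. This form is positive definite on the face, since $d^2\phi_0\succ0$ makes $\Omega(\cdot)$ injective there. Hence the eigenvalues of $J$ lie in $(0,1)$.

In a suitable norm and for some $\tau<1$, we consequently have

$$\|P^+-P^*\|\le\tau\|P-P^*\|+C(\|E\|+\|A\|),\quad \|E^+\|\le\tau\|E\|,\quad \|A^+-A\|\le C\|E\|$$

on a small *complex* neighborhood of $\Gamma^*$. Orbits that start in a smaller complex neighborhood remain in the first one, and $A^{(t)}$ converges uniformly. Thus $A^{(\infty)}$ is an analytic function of the start. It equals $A^{(0)}$ when $E^{(0)}=0$, so it is not identically zero. Its real zero set is null and contains the exceptional set.

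(c) The complement of $\mathcal O$ in $\mathcal P$ lies in the zero set of the nonzero analytic function $\prod_i\det(\Gamma_iN_i)$, so it is null. On $\mathcal O$ the update is analytic. Its differential at $\Gamma^*$ is block triangular, with invertible diagonal blocks $J$, $\operatorname{diag}(\rho_i)$ and $I$. By connectedness, its Jacobian determinant is nonzero almost everywhere on $\mathcal O$. Preimages of null sets are therefore null. Every sequence converging to $\Gamma^*$ eventually enters the null set of part (b). ∎

### An example

Take $d=2$, $p=0$, $V_1=I_{2s}$ and $V_2=\operatorname{diag}(I_s,0)$, with $s\ge4$. This is the canonical form of a bivariate one-way layout with $s$ pairs. Split $Y$ into $s\times2$ blocks $Y_1$ and $Y_2$, both of rank 2. Choose a basis in which $Y_2^TY_2=sI$ and $Y_1^TY_1=s\operatorname{diag}(\lambda_1,\lambda_2)$.

The event $\lambda_1>1>\lambda_2$ has positive probability under every parameter value. On this event, direct substitution shows that

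$$\Gamma_1^*=\operatorname{diag}\big(1,(1+\lambda_2)/2\big),\qquad \Gamma_2^*=\operatorname{diag}(\lambda_1-1,0)$$

is a KKT point; compare Anderson et al. (1986). The problem is strictly convex in $\Gamma_1^{-1}$ and $(\Gamma_1+\Gamma_2)^{-1}$. Hence $\Gamma^*$ is the only KKT point and the global maximum.

Split $u$ into blocks $R_1,R_2$ in the same way. Then $\Omega(\Delta)u$ has blocks $R_1(\Delta_1+\Delta_2)$ and $R_2\Delta_1$. Thus $\mathcal B$ has codimension at least $s-1>2=g$, and Assumption 1 holds. Also $N_1\succeq N_2\succ0$ everywhere, so $\mathcal O$ is connected.

For almost every such data set, the original algorithm therefore fails to converge to the maximum likelihood estimate from almost every start. By Lemma 3(b) and Theorem 2, the algorithm with any $\delta\in(0,1)$ converges to it linearly from every start.

## 6 MM versus EM

Return to the univariate model with $\delta=0$ and all $V_i\succ0$. The EM update is $\sigma_i^2\mapsto\sigma_i^2-\sigma_i^4G_i/n$, with $\beta$ again given by (1). Zhou et al. show that the ratios of the MM and EM surrogate curvatures average to $2/m$. An average alone does not order the spectral radii $\rho_{\rm MM}$ and $\rho_{\rm EM}$ of the two rate matrices, because one ratio can exceed 1. Homogeneity supplies the missing information.

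**Theorem 4.** *At a stationary point with all $\sigma_i^2>0$ and $d^2f\succ0$, we have $\rho_{\rm MM}\le\rho_{\rm EM}$ if $m=2$, and $\rho_{\rm MM}<\rho_{\rm EM}$ if $m>2$.*

*Proof.* Put $H_{ij}=\frac12\sigma_i^2\sigma_j^2\,\partial^2f/\partial\sigma_i^2\partial\sigma_j^2$ and $B=\operatorname{diag}(b_i)$. In the coordinates $\ln\sigma_i^2$, the rate matrices are $I-B^{-1}H$ for MM and $I-2H/n$ for EM. Lemma 1 gives $H\preceq B$. With $\mu=\lambda_{\min}(B^{-1}H)>0$, we obtain

$$\rho_{\rm MM}=1-\mu,\qquad \rho_{\rm EM}\ge1-\frac{2v^THv}{n\|v\|^2}\quad\text{for all }v\ne0. \tag{17}$$

The functions $M_i$ and $N_i$ are homogeneous of degrees $-1$ and $-2$, and they agree at the stationary point. Euler's identity gives $H\mathbf 1=\frac12B\mathbf 1$. Thus $\mu\le1/2$. If $\mu=1/2$, the choice $v=\mathbf 1$ gives $\rho_{\rm EM}\ge1-1/m$, which proves the claim.

If $\mu<1/2$, choose $v\ne0$ with $Hv=\mu Bv$. Orthogonality of generalized eigenvectors gives $\sum_ib_iv_i=0$. Let $v_+>0$ and $-v_-<0$ be the extreme entries of $v$. As in the variance bound of Bhatia and Davis (2000), expand $\sum_ib_i(v_+-v_i)(v_i+v_-)\ge0$ to obtain

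$$v^TBv\le nv_+v_-\le\tfrac n2(v_+^2+v_-^2)\le\tfrac n2\|v\|^2.$$

Equality in the first step requires every entry to be extreme. Equality in the last requires all but two entries to vanish. These conditions are incompatible when $m>2$. Substitution in (17) completes the proof. ∎

## 7 Discussion

For scalar components, the original MM algorithm needs neither identifiability nor isolated fixed points. For matrix components, small steps and a stable likelihood do not certify a solution. An implementation should check the conditions $N_i\preceq M_i$ and $a_i=b_i$, whose ingredients it already computes, or use the shifted update.

Several questions remain open. We have not shown that the unshifted matrix iteration converges from every start. When the corank exceeds one, Theorem 3 gives a vanishing fraction of successful starts rather than a null set. The limits in Theorem 1 need not be maxima. Finally, the best practical choice of $\delta$ and $\epsilon$ calls for numerical study.
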